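# A three-term recurrence for the local rate of splitting methods for sparse optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lindbäck and Johansson on the local linear rate of Douglas–Rachford splitting for unregularized and quadratically regularized optimal transport. Once the support is identified, the error in the transport plan satisfies a three-term recurrence in one symmetric matrix, indexed by the edges of the support graph. The spectrum of the iteration, the error bounds and the optimal stepsize all follow from this recurrence. The proof also shows that the original bound needs an additional factor $k$ in one borderline case.

## 1. Introduction

Douglas–Rachford (DR) splitting solves optimal transport (OT) problems with cheap iterations and sparse iterates [11]. Lindbäck and Johansson [10, Thm. 5] determined its local rate in terms of a Friedrichs angle $\theta_F$ attached to the support of the solution. The rate is $\cos\theta_F$ without regularization, and at best $\cos\theta_F/(\cos\theta_F+\sin\theta_F)$ with quadratic regularization.

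Their proof obtains support identification from partial smoothness [9]. It then puts two projections into a simultaneous block form, with a case distinction on dimensions, and expands the characteristic polynomial by Schur complements. Finally, it passes from eigenvalues to error bounds through the theory of convergent matrices [3].

The proof given here needs none of these tools. It follows the transport plan instead of the DR variable. Subtracting two consecutive updates gives the recurrence (5), which decouples into scalar recurrences by the spectral theorem for symmetric matrices. We obtain the theorem for every value of $\theta_F$, with the same rates and with constant one in the unregularized case. The only exception is the case where the regularized rate equals its lower bound. There the original statement is false, and we prove the sharp replacement.

**Related work.** The rate formulas are not new. Demanet and Zhang [7] found them, together with the optimal parameter, for basis pursuit and its $\ell^2$-regularization, where the two subspaces intersect trivially. Their analysis also rests on a principal-angle block form. The sign argument we use for identification is theirs. Bauschke et al. [2] proved the rate $\cos\theta_F$ for arbitrary subspaces, using normality and the invariance of $\theta_F$ under orthogonal complements. A short proof of that invariance appears in [4], and our estimate for the unregularized case contains a version of its key inequality. Aragón Artacho and Campoy [1] showed, again by block computations, that a related method loses semisimplicity at its optimal parameter. Collard and Lindstrom [6] obtain the unregularized case of the polynomial (6) from the decomposition into principal planes.

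Diagonalizing a two-step recursion is the classical way to analyze momentum methods [13], and similar reductions have been used to tune ADMM on consensus problems [8, 14]. Our contribution is to show that such a recursion, read directly from the algorithm, yields the whole local theorem.

## 2. Splitting methods and OT

Fix probability vectors $p\in\mathbb R^m_+$ and $q\in\mathbb R^n_+$, a cost $C\in\mathbb R^{m\times n}_+$, and $\alpha\ge0$. Matrices carry the Frobenius inner product. With $\bar{\mathcal T}=\{\gamma\in\mathbb R^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\}$, the problem is

$$\underset{\gamma\in\bar{\mathcal T},\ \gamma\ge0}{\text{minimize}}\quad\langle C,\gamma\rangle+\frac\alpha2\|\gamma\|^2.\tag{1}$$

**Douglas–Rachford splitting.** For a stepsize $\rho>0$, put $\kappa=\rho\alpha$ and $\beta=\kappa/(1+\kappa)$. The iteration of [10, 11] is

$$\gamma_{k+1}=\frac{[y_k-\rho C]_+}{1+\kappa},\qquad y_{k+1}=y_k-\gamma_{k+1}+P_{\bar{\mathcal T}}(2\gamma_{k+1}-y_k),\tag{2}$$

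where $P_{\bar{\mathcal T}}$ is the orthogonal projection onto $\bar{\mathcal T}$.

**Global convergence.** As in [10], we take as given that $y_k\to y^\star$, which is classical [12], and write $\gamma^\star=\lim\gamma_k$. Passing to the limit in (2) gives $P_{\bar{\mathcal T}}(2\gamma^\star-y^\star)=\gamma^\star$. Hence $y^\star-\gamma^\star$ is normal to $\bar{\mathcal T}$, that is, $y^\star_{ij}-\gamma^\star_{ij}=\rho(u_i^\star+v_j^\star)$ for dual variables $u^\star,v^\star$.

**Local guarantees.** Throughout, we assume the non-degeneracy condition of [10]:

$$\gamma^\star_{ij}=0\iff u^\star_i+v^\star_j-C_{ij}<0.\tag{3}$$

Statements are numbered to match their counterparts in [10], and are proved in the appendices.

**Proposition 1** *For some $K\ge1$, every $\gamma_k$ with $k\ge K$ has the same support as $\gamma^\star$.*

Fix any such $K$, and set

$$T_1=\{\gamma:\gamma_{ij}=0\text{ whenever }\gamma^\star_{ij}=0\},\qquad T_2=\{\gamma:\gamma1_n=0,\ \gamma^\top1_m=0\}.$$

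Let $P$, $\Pi$ and $N=I-\Pi$ be the orthogonal projections onto $T_1$, $T_2$ and $T_2^\perp$. Define

$$Q:T_1\to T_1,\qquad Qx=P\Pi x.$$

Since $\langle x,Qx'\rangle=\langle\Pi x,\Pi x'\rangle$ on $T_1$, the operator $Q$ is symmetric, its eigenvalues lie in $[0,1]$, and $\ker(I-Q)=T_1\cap T_2$.

**Proposition 2** *For $k\ge K$, we have $y_{k+1}-y^\star=M_\beta(y_k-y^\star)$ and $\gamma_{k+1}-\gamma^\star=(1+\kappa)^{-1}P(y_k-y^\star)$, where*

$$M_\beta=N+(1+\kappa)^{-1}(\Pi-N)P.\tag{4}$$

*For any real or complex sequence with $e_{k+1}=M_\beta e_k$, $k\ge0$, the vectors $x_k=(1+\kappa)^{-1}Pe_k$ satisfy*

$$(1+\kappa)x_{k+1}-(\kappa I+2Q)x_k+Qx_{k-1}=0,\qquad k\ge1.\tag{5}$$

Substituting $(1+\kappa)^{-1}=1-\beta$ shows that (4) is the operator of [10, eq. (8)].

**Definition 3** *The Friedrichs angle $\theta_F\in(0,\pi/2]$ is given by $\cos\theta_F=\max\langle a,b\rangle$, where $a\in T_1$ and $b\in T_2$ have norm at most one and are orthogonal to $T_1\cap T_2$. We also set*

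$$\Theta=\{\theta\in[0,\pi/2]:\cos^2\theta\in\operatorname{eig}(Q)\}.$$

If $a$ is orthogonal to $T_1\cap T_2$, so is $\Pi a$, and the maximum over $b$ is $\|\Pi a\|=\langle a,Qa\rangle^{1/2}$. Thus $\cos^2\theta_F$ is the largest eigenvalue of $Q$ below one. Such an eigenvalue exists because $\gamma^\star\in T_1\setminus T_2$. Equivalently, $\theta_F$ is the smallest positive element of $\Theta$.

On the eigenspace of $Q$ for $\cos^2\theta$, the characteristic polynomial of (5) is

$$\begin{aligned}\chi_\theta(\lambda)&=(1+\kappa)\lambda^2-(\kappa+2\cos^2\theta)\lambda+\cos^2\theta\\&=(1-\lambda)\cos^2\theta+\lambda\sin^2\theta-(1+\kappa)\lambda(1-\lambda).\end{aligned}\tag{6}$$

Its discriminant is $\kappa^2-\sin^22\theta$. We write

$$\tau_\theta=\frac{\cos\theta}{\cos\theta+\sin\theta}=\frac{\cos\theta}{\sqrt{1+\sin2\theta}},\qquad\tau_F=\tau_{\theta_F},$$

and note that $\tau_\theta$ decreases with $\theta$. Let $\zeta(M_\beta)$ be the largest modulus of an eigenvalue of $M_\beta$ other than $1$, or zero if there is none.

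**Proposition 4** *We have $\|M_\beta\|\le1$ and $\zeta(M_\beta)<1$, and the eigenvalue $1$, if present, is semisimple. A number $\lambda\notin\{0,1\}$ is an eigenvalue of $M_\beta$ if and only if $\chi_\theta(\lambda)=0$ for some $\theta\in\Theta$. Moreover:*

*i) If $\kappa=0$, then $M_\beta$ is normal and $\zeta(M_\beta)=\cos\theta_F$. For $\theta_F<\pi/2$, this modulus is attained by the non-real pair $\cos\theta_F\,e^{\pm i\theta_F}$.*

*ii) If $\kappa>0$, then $\zeta(M_\beta)>0$ and $\zeta(M_\beta)\ge\tau_F$, with equality only if $\kappa=\sin2\theta_F$.*

*iii) If $\kappa>0$ and $\theta_F\le\pi/4$, then*

$$\zeta(M_\beta)=\begin{cases}\dfrac1{1+\kappa},&\text{if }T_1\cap T_2\ne\{0\}\text{ and }\kappa<\tan^2\theta_F,\\[2ex]\dfrac{\kappa+2\cos^2\theta_F+\sqrt{\kappa^2-\sin^22\theta_F}}{2(1+\kappa)},&\text{if }\kappa\ge\sin2\theta_F,\\[2ex]\dfrac{\cos\theta_F}{\sqrt{1+\kappa}},&\text{otherwise.}\end{cases}\tag{7}$$

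*This modulus is attained by a real eigenvalue in the first two cases, and by a non-real pair in the third. In particular, $\zeta(M_\beta)=\tau_F$ at $\kappa=\sin2\theta_F$.*

The two thresholds correspond to $\beta=\sin^2\theta_F$ and $\beta=\sin2\theta_F/(1+\sin2\theta_F)$. (The numerator $2\sin\theta_F$ at the end of [10, Prop. 4] should read $\sin2\theta_F$.) The words "if present" are needed: for a fully supported plan and $\beta>0$, the operator $M_\beta=(1-\beta)\Pi+\beta N$ has no eigenvalue $1$.

**Theorem 5** *Let $r=\zeta(M_\beta)<1$, and consider the bounds*

$$\|y_{K+k}-y^\star\|\le c\,r^k\|y_K-y^\star\|,\qquad\|\gamma_{K+k}-\gamma^\star\|\le c\,r^{k-1}\|y_K-y^\star\|,\qquad k\ge1.\tag{8}$$

*i) If $\alpha=0$, then (8) holds with $c=1$ and $r=\cos\theta_F$.*

*ii) If $\alpha>0$, then $r\ge\tau_F$. Whenever $r>\tau_F$, and in particular for every $\rho\ne\alpha^{-1}\sin2\theta_F$, the bounds (8) hold with $c$ depending only on $\kappa$, $T_1$ and $T_2$.*

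*iii) If $\alpha>0$ and $r=\tau_F$, then (8) holds with $ck$ in place of $c$. For every such problem, there are starting points for which both errors have exact order $kr^k$.*

**The borderline case.** The statement in [10, Thm. 5] asserts (8) in case iii) as well. For a concrete counterexample, take

$$m=n=2,\qquad p=q=(\tfrac12,\tfrac12),\qquad C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\alpha=\rho=1,\qquad y_0=0.$$

If $y_k$ has diagonal entries $a\ge0$ and off-diagonal entries $b\le1$, then (2) maps $(a,b)$ to $(\frac{a+b}2+\frac14,\ \frac b2+\frac14)$. By induction,

$$a_k=1-(k+2)2^{-k-1},\qquad b_k=\tfrac12-2^{-k-1}.$$

Thus $\gamma^\star=I/2$ and $u_i^\star+v_j^\star=1/2$, so (3) holds. By Proposition 6 below, $Q$ is the $2\times2$ matrix with all entries $1/4$. Hence $\theta_F=\pi/4$ and $r=1/2$. However, $\gamma_k-\gamma^\star=-(k+1)2^{-k-1}I$, which is not $O(r^k)$.

The correction leaves the asymptotic rate unchanged, so $\rho=\alpha^{-1}\sin2\theta_F$ still minimizes it when $\theta_F\le\pi/4$.

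## 3. Graph characterization of local convergence

Regard the $d$ pairs $(i,j)$ with $\gamma^\star_{ij}>0$ as the edges of a bipartite graph. The corresponding matrix units form an orthonormal basis of $T_1$. Let $A_{\rm row}$ and $A_{\rm col}$ be the $d\times d$ zero-one matrices recording whether two edges have the same $i$ and the same $j$, respectively.

**Proposition 6** *In this basis,*

$$Q=I+\frac1{mn}1_d1_d^\top-\frac1nA_{\rm row}-\frac1mA_{\rm col}.$$

*For $m=n$, this is $I+n^{-2}1_d1_d^\top-n^{-1}L_e$, where $L_e=A_{\rm row}+A_{\rm col}$ is the edge Laplacian.*

This is the matrix of [10, Prop. 6], read with $A_1=A_{\rm col}$ and $A_2=A_{\rm row}$. There it serves to compute the principal angles, whose cosines are the singular values of $\Pi:T_1\to T_2$ [5]. By (5), it also drives the algorithm: after identification, the error in the plan follows a two-step linear iteration on the edges of the graph.

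## 4. Conclusions and future outlook

The local theory of (2) reduces to the recurrence (5). For $\theta_F\le\pi/4$, the optimal stepsize is the one at which $\chi_{\theta_F}$ has a double root, and that double root also causes the factor $k$. For other regularizers, the scalar $\kappa$ becomes a Hessian that need not commute with $Q$. The recurrence then need not decouple, and we do not treat that case.

## References

[1] F. J. Aragón Artacho and R. Campoy. Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces. *arXiv:1711.06521*, 2017.

[2] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185:63–79, 2014.

[3] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. Optimal rates of convergence of matrices with applications. *arXiv:1407.0671*, 2014.

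[4] H. H. Bauschke, A. Khan, and W. M. Moursi. A short proof of Friedrichs angle duality. *arXiv:2612.05052*, 2026.

[5] Å. Björck and G. H. Golub. Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, 27:579–594, 1973.

[6] J. Collard and S. B. Lindstrom. Finite recovery by extrapolation for the Douglas–Rachford method on affine subspaces. *arXiv:2611.02694*, 2026.

[7] L. Demanet and X. Zhang. Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Mathematics of Computation*, 85:209–238, 2016.

[8] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista. Fast consensus by the alternating direction multipliers method. *IEEE Transactions on Signal Processing*, 59(11):5523–5537, 2011.

[9] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 172(3):874–913, 2017.

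[10] J. Lindbäck and M. Johansson. Graph-theoretic perspectives on splitting methods for sparse optimal transport. In *OPT2025: 17th Annual Workshop on Optimization for Machine Learning*, 2025.

[11] J. Lindbäck, Z. Wang, and M. Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. *Advances in Neural Information Processing Systems*, 36:26845–26871, 2023.

[12] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.

[13] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[14] A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, and M. Johansson. Optimal scaling of the ADMM algorithm for distributed quadratic programming. *arXiv:1303.6680*, 2013.

## Appendix A. Sparsity identification—Proof of Proposition 1

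If $\gamma^\star_{ij}>0$, then $(y^\star-\rho C)_{ij}=(1+\kappa)\gamma^\star_{ij}>0$. If $\gamma^\star_{ij}=0$, the same entry equals $\rho(u_i^\star+v_j^\star-C_{ij})$, which is negative by (3). So $y-\rho C$ has a constant sign pattern for $y$ in a ball around $y^\star$, and $y_k$ eventually stays in this ball. ∎

## Appendix B. The recurrence—Proof of Proposition 2

For $k\ge K$, Proposition 1 gives $[y_k-\rho C]_+=P(y_k-\rho C)$, and the same holds for $y^\star$. Put $e=y_k-y^\star$ and $x=\gamma_{k+1}-\gamma^\star$. Then $x=(1+\kappa)^{-1}Pe$. The map $P_{\bar{\mathcal T}}$ is affine with linear part $\Pi$, so subtracting the limit of (2) from (2) gives

$$y_{k+1}-y^\star=e-x+\Pi(2x-e)=\Pi x+N(e-x)=M_\beta e.$$

For any sequence with $e_{k+1}=M_\beta e_k$, the components in $T_2$ and $T_2^\perp$ are therefore

$$\Pi e_{k+1}=\Pi x_k,\qquad Ne_{k+1}=Ne_k-Nx_k.\tag{9}$$

Hence, for $k\ge1$,

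$$e_{k+1}-e_k=\Pi(x_k-x_{k-1})-Nx_k.$$

Applying $P$ gives $(1+\kappa)(x_{k+1}-x_k)=Q(x_k-x_{k-1})-(I-Q)x_k$, which is (5). ∎

## Appendix C. Spectral characterization of $M_\beta$—Proof of Proposition 4

Write $M=M_\beta$ and $\zeta=\zeta(M)$. The operator

$$2M-I=(\Pi-N)\Big(\frac2{1+\kappa}P-I\Big)$$

has norm at most one, since $\Pi-N$ is a reflection. Thus $\|M\|\le1$, and the eigenvalues of $M$ lie in the disc $|2\lambda-1|\le1$, which gives $\zeta<1$. The powers of $M$ are bounded, so the eigenvalue $1$ is semisimple if present.

**Eigenvalues.** Let $Mz=\lambda z$ with $z\ne0$ and $\lambda\notin\{0,1\}$. Then $Pz\ne0$, since otherwise $\lambda$ would be an eigenvalue of the projection $N$. Applying (5) to $e_k=\lambda^kz$ shows that

$$\big((1+\kappa)\lambda^2I-\lambda(\kappa I+2Q)+Q\big)Pz=0.$$

In an eigenbasis of $Q$, this operator is diagonal with entries $\chi_\theta(\lambda)$, so one of them vanishes.

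Conversely, let $w\in T_1$ be a unit vector with $Qw=\cos^2\theta\,w$, and put $z(\lambda)=(1-\lambda)\Pi w+\lambda Nw$. Then

$$Pz(\lambda)=\big((1-\lambda)\cos^2\theta+\lambda\sin^2\theta\big)w,\qquad(N-\lambda I)z(\lambda)=-\lambda(1-\lambda)(\Pi-N)w.$$

By (4) and the second line of (6),

$$(M-\lambda I)z(\lambda)=\frac{\chi_\theta(\lambda)}{1+\kappa}(\Pi-N)w.\tag{10}$$

Since $z(\lambda)\ne0$ for $\lambda\notin\{0,1\}$, every such root of $\chi_\theta$ is an eigenvalue. Note that $\chi_\theta(1)=\sin^2\theta$, so $1$ is a root only for $\theta=0$.

**Part i).** For $\kappa=0$, the operator $2M-I$ is a product of two reflections, so $M$ is normal. The roots of $\chi_\theta$ are $\cos\theta\,e^{\pm i\theta}$, and the claim follows.

**Part ii).** Let $R$ be the largest modulus of a root of $\chi_{\theta_F}$, so that $\zeta\ge R$. The product of the roots and the discriminant give

$$R\ge\frac{\cos\theta_F}{\sqrt{1+\kappa}},\qquad\text{with equality if }\kappa\le\sin2\theta_F.\tag{11}$$

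For $0<\kappa\le\sin2\theta_F$, this shows $R\ge\tau_F>0$, with $R=\tau_F$ only at $\kappa=\sin2\theta_F$. For $\kappa>\sin2\theta_F$ and $\theta_F<\pi/2$, the second line of (6) gives

$$\chi_{\theta_F}(\tau_F)=(\sin2\theta_F-\kappa)\,\tau_F(1-\tau_F)<0,$$

so there is a root larger than $\tau_F$. For $\theta_F=\pi/2$, there is the root $\beta>0=\tau_F$.

**Part iii).** Now $R\ge\tau_F\ge1/2$. Let $\lambda$ be a root of $\chi_\theta$ with $\theta>\theta_F$. If $\lambda$ is not real, then $|\lambda|=\cos\theta/\sqrt{1+\kappa}<R$ by (11). If $\lambda$ is real, it is nonnegative by the signs of the coefficients. Then either $\lambda\le1/2\le R$, or

$$\chi_{\theta_F}(\lambda)=\chi_{\theta_F}(\lambda)-\chi_\theta(\lambda)=(\cos^2\theta_F-\cos^2\theta)(1-2\lambda)<0,$$

in which case $\chi_{\theta_F}$ has a root larger than $\lambda$. In all cases $|\lambda|\le R$.

The only remaining angle is $\theta=0$. It belongs to $\Theta$ exactly when $T_1\cap T_2\ne\{0\}$, and its roots are $1$ and $(1+\kappa)^{-1}$. Since $\tan^2\theta_F\le\tan\theta_F\le\sin2\theta_F$, (11) shows that $(1+\kappa)^{-1}>R$ exactly when $\kappa<\tan^2\theta_F$. This gives the first case of (7). Otherwise $\zeta=R$, and the quadratic formula gives the other two. ∎

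## Appendix D. Local linear rates—Proof of Theorem 5

Put $e_k=y_{K+k}-y^\star$ and $x_k=\gamma_{K+k+1}-\gamma^\star$. These sequences satisfy (5) and (9), and tend to zero. Telescoping the second identity in (9) recovers $e_k$ from the errors in the plan:

$$e_k=\Pi x_{k-1}+\sum_{j\ge k}Nx_j,\qquad k\ge1.\tag{12}$$

Fix an orthonormal eigenbasis of $Q$. By (5), each coordinate $\xi_k$ of $x_k$ solves a scalar recurrence with characteristic polynomial $\chi_\theta$ for some $\theta\in\Theta$. Thus

$$\xi_k=a\lambda^k+b\mu^k\qquad\text{or}\qquad\xi_k=(a+bk)\lambda^k,\tag{13}$$

according as the roots $\lambda,\mu$ are distinct or equal. We use the convention $0^0=1$. A double root at zero requires $\kappa=0$ and $\theta=\pi/2$, and (13) will not be used in that case. Since $\xi_k\to0$, all terms belonging to the root $1$ vanish.

**The regularized case.** Let $\kappa>0$, so that $0<r<1$ and $r\ge\tau_F$ by Proposition 4. The coefficients $a,b$ are linear functions of $(\xi_0,\xi_1)$ determined by $\kappa$ and $\theta$, and $|\xi_0|,|\xi_1|\le\|e_0\|$. Every root other than $1$ has modulus at most $r$.

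A double root requires $\sin2\theta=\kappa>0$. Then $\theta\ge\theta_F$, and the root is $\cos\theta/\sqrt{1+\kappa}=\tau_\theta\le\tau_F$. If $r>\tau_F$, we have $k\tau_F^k=O(r^k)$. Therefore

$$\|x_k\|\le c'(k+1)^\nu r^k\|e_0\|,\qquad\nu=\begin{cases}0,&r>\tau_F,\\1,&r=\tau_F,\end{cases}$$

where $c'$ depends only on $\kappa$ and $Q$. This is the required bound on the plans. By (12) and the inequality $k+i\le k(1+i)$,

$$\|e_k\|\le\sum_{i\ge0}\|x_{k-1+i}\|\le\frac{c'}{r(1-r)^2}\,k^\nu r^k\|e_0\|.$$

This proves the bounds in ii) and iii).

**The unregularized case.** Let $\kappa=0$. Here $\chi_0=(\lambda-1)^2$, so $x_k$ has no component in $\ker(I-Q)$. Since the subspace $N(T_1)$ is closed, (12) gives $e_{k+1}=\Pi x_k+Ns$ for some $s\in T_1$. From $M_0^\top=P\Pi+(I-P)N$ we get

$$M_0^\top e_{k+1}=Qx_k+(I-P)Ns.$$

The two terms are orthogonal, and $\|(I-P)Ns\|^2=\|Ns\|^2-\|(I-Q)s\|^2=\langle s,Q(I-Q)s\rangle$. Hence

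$$\begin{aligned}\|M_0^\top e_{k+1}\|^2&=\langle x_k,Q^2x_k\rangle+\langle s,Q(I-Q)s\rangle\\&\le\cos^2\theta_F\,\big(\langle x_k,Qx_k\rangle+\langle s,(I-Q)s\rangle\big)=\cos^2\theta_F\,\|e_{k+1}\|^2,\end{aligned}$$

because the eigenvalue $1$ of $Q$ contributes to neither term. By Cauchy–Schwarz,

$$\|e_{k+1}\|^2=\langle e_k,M_0^\top e_{k+1}\rangle\le\cos\theta_F\,\|e_k\|\,\|e_{k+1}\|.$$

So $\|e_{k+1}\|\le\cos\theta_F\|e_k\|$ for all $k\ge0$. Together with $\|x_k\|\le\|e_k\|$, this proves i).

**Sharpness in iii).** If $\kappa>0$ and $r=\tau_F$, then $\kappa=\sin2\theta_F$ and $r$ is a double root of $\chi_{\theta_F}$. Take $\theta=\theta_F$ in (10), and evaluate that identity and its derivative at $\lambda=r$. With $z=z(r)$ and $z'=(N-\Pi)w$, this gives $M_\beta z=rz$ and $M_\beta z'=rz'+z$. Hence

$$M_\beta^kz'=r^kz'+kr^{k-1}z,\qquad Pz=(1+\kappa)r(1-r)w\ne0.$$

Start (2) at $y_0=y^\star+\varepsilon z'$ with $\varepsilon>0$ small. Since $\|M_\beta\|\le1$, induction shows that the iterates stay in the ball of Appendix A and satisfy $y_k-y^\star=\varepsilon M_\beta^kz'$. They converge to $y^\star$, and both errors have exact order $kr^k$. ∎

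## Appendix E. Graph-theoretic characterization—Proof of Proposition 6

The map

$$\gamma\mapsto\Big(I-\frac1m1_m1_m^\top\Big)\gamma\Big(I-\frac1n1_n1_n^\top\Big)$$

is self-adjoint, takes values in $T_2$, and fixes $T_2$ pointwise. It therefore equals $\Pi$. The entry of $Q$ for the edges $(i,j)$ and $(i',j')$ is thus $(\delta_{ii'}-\frac1m)(\delta_{jj'}-\frac1n)$, and expanding the product gives the formula. ∎
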